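# Distributed Linear Regression under Communication Constraints: Separating Simultaneous, Sequential and Blackboard Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with standard Gaussian design in a large dimension $d$, where each node holds one sample and sends $k\le cd$ bits. Let the target accuracy satisfy $e^{-cd}\le\varepsilon\le c$, and write $L=\log(1/\varepsilon)$. When the noise level is at most $\varepsilon$, simultaneous protocols need $\Theta(d^2/(k\varepsilon^2))$ nodes, sequential protocols need $\Theta(d^2L/k)$, and blackboard protocols need only $O(d^2/k+d^2L/k^2)$. For $k\le\sqrt d$, the last bound is optimal up to a factor $O(\log^2(e+L/k))$. A general noise level $\sigma$ adds $\Theta(\sigma^2d^2/(k\varepsilon^2))$ nodes in each case. The lower bounds rest on a Hardy-type geometric inequality, which bounds the average Fisher information of a quantized sample by that of the prior, uniformly in the noise level.

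## 1 Introduction

An interactive protocol can adapt its quantizers to the unknown parameter. This paper determines what that ability is worth in linear regression.

The question comes from the errata [HÖWe] to [HÖW18]. The original argument there averages the information in a message over the parameter as if the quantizer were fixed, a step that the errata shows to be invalid under interaction. The two repairs, through Assouad's lemma [HÖWe] and the van Trees inequality [BHÖ19], instead bound the information at every parameter value. For the dense Gaussian location model and for discrete distributions this loses nothing in the rate.

Regression behaves differently. Let $I_M(\theta)$ be the Fisher information of a $k$-bit message $M$ formed from one sample with noise level $\sigma$. A quantizer tuned to $\theta$ has $\operatorname{Tr}I_M(\theta)$ of order $k/\sigma^2$, so pointwise bounds become vacuous as $\sigma\to0$. We show that no quantizer can be tuned to many parameters at once. For a prior $\mu$ with Fisher information $J(\mu)$, and under a mild condition on the quantizer,

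$$\int \operatorname{Tr}I_M(\theta)\,\mu(\theta)\,d\theta\le\frac{Ck}{d^2}\,J(\mu), \tag{1}$$

where $C$ does not depend on $\sigma$. Since (1) holds for arbitrary priors, it also applies to the posteriors produced by interaction.

The outcome is a strict hierarchy. Without noise, and with $k$ and $L$ equal to a small multiple of $d$, the numbers of nodes needed by blackboard, sequential and simultaneous protocols are

$$O(d),\qquad \Theta(d^2),\qquad e^{\Theta(d)}.$$

**Earlier work.** The regression lower bounds of [ZDJW13, SD15], like those obtainable from [HÖW18, BHÖ19], scale with the noise variance. Counting transcripts gives only $n\gtrsim dL/k$. The results of [VWW20, GLP+24] concern total communication on worst-case inputs.

The closest results are for bounded memory. The paper [SSV19] showed that learners with at most $d^2/4$ bits of memory need $\Omega(d\log L)$ samples, and [Ope26a] obtained $\Omega(dL)$ for $O(d^2)$ bits. The information bound in the companion paper [Ope26b] loses an additive term of order $d$ for each block of order $d$ samples, so it does not resolve budgets $k\ll d$. Our sequential bound allows unlimited public memory, has the same order $dL$ when $k\asymp d$, and is larger by a factor $d/k$ in general.

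Interactive protocols are known to beat simultaneous ones in some problems [DF20, ACST22]. Full and sequential interaction have been separated under local privacy [JMNR19, JMR20]. We know of no earlier separation of blackboard from sequential protocols for a standard parametric estimation problem with a bit budget per sample.

Our protocols combine familiar ideas: adaptive thresholds as in [BFN+17], and iterative refinement, which [GLP+24] uses to save communication. The main contribution is the lower bounds.

## 2 Problem setup and main results

The parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le1$, and $\sigma\ge0$ is known. Node $i\in[n]$ alone observes $X_i=(a_i,b_i)$, where

$$b_i=\langle a_i,\theta\rangle+\sigma w_i,\qquad a_i\sim\mathcal N(0,I_d),\quad w_i\sim\mathcal N(0,1),$$

and all $a_i,w_i$ are independent.

In a *blackboard* protocol, bits are written publicly one at a time. The bits written so far determine the next writer, and each node writes $k$ bits in total. In a *sequential* protocol, nodes $1,\dots,n$ write their $k$ bits in turn. A *simultaneous* protocol is a sequential one in which nodes ignore the board. Public and private randomness are allowed, and the transcript is $Y\in\{0,1\}^{nk}$.

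Let $n_{\rm SMP}$, $n_{\rm Seq}$ and $n_{\rm BB}$ be the least $n$ for which a protocol of the given class and an estimator $\widehat\theta(Y)$ achieve $\|\widehat\theta-\theta\|\le\varepsilon$ with probability at least $2/3$ for every $\theta$.

Throughout, $d$ exceeds an absolute constant. The letters $c,C$ and the symbols $\lesssim,\asymp$ stand for absolute constants. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor.

**Theorem 1.** *Let $\sigma\ge0$, $1\le k\le cd$, $e^{-cd}\le\varepsilon\le c$ and $L=\log(1/\varepsilon)$. Then*

$$n_{\rm SMP}\asymp\frac{d^2}{k}\Big(\frac{\sigma^2}{\varepsilon^2}+\frac1{\varepsilon^2}\Big),\qquad n_{\rm Seq}\asymp\frac{d^2}{k}\Big(\frac{\sigma^2}{\varepsilon^2}+L\Big),\qquad n_{\rm BB}\lesssim\frac{d^2}{k}\Big(\frac{\sigma^2}{\varepsilon^2}+1+\frac Lk\Big).$$

*If in addition $k\le\sqrt d$, then*

$$n_{\rm BB}\gtrsim\frac{d^2}{k}\Big(\frac{\sigma^2}{\varepsilon^2}+1+\frac{L/k}{\log^2(e+L/k)}\Big).$$

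The lower bounds follow from the next statement.

**Theorem 2.** *Let $\bar n=nk/d^2$, $\sigma\ge0$ and $\varepsilon>0$. Every protocol and estimator satisfy*

$$\inf_{\|\theta\|\le1}\mathbb P_\theta(\|\widehat\theta-\theta\|\le\varepsilon)\le0.03+C\varepsilon^2\,\Gamma,$$

*where $\Gamma$ may be chosen as follows.*

1. *For any blackboard protocol with $\sigma>0$: $\Gamma=1+\bar n/\sigma^2$.*
2. *For simultaneous protocols with $k\le cd$ and $n\le e^{cd}$: $\Gamma=1+\bar n$.*
3. *For sequential protocols with $k\le cd$ and $n\le e^{cd}$: $\Gamma=e^{C\bar n}$.*
4. *For blackboard protocols with $k\le\sqrt d$ and $n\le e^{\sqrt d}$: $\Gamma=\exp\big(Ck\bar n\log^2(e+\bar n)\big)$, and $\Gamma=1$ if $\bar n\le c$.*

Success probability $2/3$ forces $\Gamma\gtrsim\varepsilon^{-2}$, and solving for $\bar n$ gives each term of the lower bounds in Theorem 1. The restrictions on $n$ do no harm. If $c$ in Theorem 1 is small enough, a larger $n$ already exceeds $d^2/\varepsilon^2$ in parts 2 and 3, and $d^2L$ in part 4.

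Part 1 is a standard Fisher information bound, included for completeness in Section 3. Parts 2 and 3 are proved in Section 4, part 4 in Section 5, and the upper bounds in Section 6.

## 3 Fisher information of a transcript

Call $\mu\ge0$ *admissible* if $\sqrt\mu$ is Lipschitz and compactly supported. It need not integrate to one. Put

$$J(\mu)=\int\mu\|\nabla\log\mu\|^2=4\int\|\nabla\sqrt\mu\|^2 .$$

We draw $\theta$ from the prior $\mu_0\propto(1-\|\theta\|^2)_+^d$. Since $\|\theta\|^2\sim\mathrm{Beta}(d/2,d+1)$, we have $J(\mu_0)=3d^3/(d-1)\le4d^2$. It suffices to bound the Bayes success probability, so we fix the public randomness and the randomness of the estimator.

We use the product representation of [HÖW18]. For a partial transcript $v$, let $q_{i,v}(x)$ be the probability that node $i$, holding $x$, writes the bits that $v$ assigns to it. The probability of $v$ is

$$Q_\theta(v)=\prod_{i=1}^np_{i,v}(\theta),\qquad p_{i,v}(\theta)=\mathbb E_\theta\, q_{i,v}(X_i).$$

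If node $i$ writes at $v$, then $q_{i,v0}+q_{i,v1}=q_{i,v}$, and the other factors do not change. Given $(\theta,v)$, the law of $X_i$ is reweighted by $q_{i,v}/p_{i,v}$. Replacing node $i$ by fair coins shows that

$$\sum_{y\in\{0,1\}^{nk}}\prod_{j\ne i}p_{j,y}(\theta)=2^k . \tag{2}$$

**Assumption 1.** *The noise level is positive, and $q_{i,v}\ge2^{-k}/(100n)$ for all $i$ and $v$.*

Under this assumption we prove Theorem 2 with $0.02$ in place of $0.03$. Section 7 removes the assumption at the remaining cost of $0.01$.

If smooth positive functions $P_m(\theta)$ sum to one, expanding the square gives the chain rule

$$\sum_mJ(\mu P_m)=J(\mu)+\int\mu\sum_mP_m\|\nabla\log P_m\|^2 . \tag{3}$$

The classical Hardy inequality states that $\int\psi^2/\|\theta-z\|^2\le4(d-2)^{-2}\int\|\nabla\psi\|^2$. Hence, for admissible $\mu$ and any $z$,

$$\int_{\|\theta-z\|\le\varepsilon}\mu\le\frac{\varepsilon^2J(\mu)}{(d-2)^2}. \tag{4}$$

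The Bayes success probability is therefore at most $\varepsilon^2J_Y/(d-2)^2$, where $J_Y=\sum_yJ(\mu_0Q_\cdot(y))$.

**Proof of Theorem 2, part 1.** Let $Y_t$ be the first $t$ bits. Given $\theta$, each $\nabla\log p_{i,Y_t}(\theta)$ is a martingale started at zero, and only the writer's martingale moves. By (3),

$$J_Y=J(\mu_0)+\sum_i\mathbb E\|\nabla\log p_{i,Y}\|^2.$$

Let $\tilde p$ be the average of $q_{i,Y}(a,\langle a,\theta\rangle+\sigma w_i)$ over $a\sim\mathcal N(0,I_d)$. Then

$$\begin{aligned}\sigma^2\,\mathbb E\|\nabla\log p_{i,Y}\|^2=\mathbb E\big\|\mathbb E[a_iw_i\mid\theta,Y]\big\|^2&\overset{\rm(a)}\le\mathbb E\big[w_i^2\,\|\mathbb E[a_i\mid\theta,Y,w_i]\|^2\big]\\&\overset{\rm(b)}\le2\,\mathbb E[w_i^2\log(1/\tilde p)]\overset{\rm(c)}\le2k\log2 .\end{aligned}$$

Here (a) is Jensen's inequality. Step (b) holds because a law with density at most $1/\tilde p$ relative to $\mathcal N(0,I_d)$ has a mean of squared norm at most $2\log(1/\tilde p)$. Step (c) uses $\mathbb E[1/\tilde p\mid\theta,w_i]=2^k$, which follows from (2). Now apply (4). ∎

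## 4 The geometric inequality

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma>0$, and let $q_m:\mathbb R^d\times\mathbb R\to[e^{1-c_0d},1]$, $m\in[2^k]$, be measurable functions summing to one. Put $p_m(\theta)=\mathbb E_\theta q_m(X)$ and $\operatorname{Tr}I_M=\sum_mp_m\|\nabla\log p_m\|^2$. Then (1) holds for every admissible $\mu$.*

### 4.1 Averages of ridge functions

Let $\omega=a/\|a\|$, which is uniform on the sphere. For a unit vector $v$, the variable $t=\langle\omega,v\rangle$ satisfies the standard bounds

$$\mathbb Et^{2j}\le\frac{(2j-1)!!}{d^j},\qquad\mathbb Ee^{dt^2/4}\le\sqrt2,\qquad\mathbb E(1-t^2)^{-8}\le C. \tag{5}$$

For $j\ge0$ and $|t|<1$ we also have

$$|t|^j\le e^{-j(1-t^2)/2}\le C(j+1)^{-4}(1-t^2)^{-4}. \tag{6}$$

Fix a function $q\le1$ that is bounded away from zero, and define

$$f(\omega,s)=\mathbb E\big[q(\|a\|\omega,\ \|a\|s+\sigma w)\mid\omega\big].$$

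Because $\sigma>0$, each derivative of $f$ in $s$ is bounded. Below, $f$ and $f'=\partial_sf$ are evaluated at $s=\langle\omega,\theta\rangle$. Thus $p(\theta):=\mathbb E_\theta q(X)=\mathbb E_\omega f$.

Let $\nu=\nu_\theta$ be the law on the sphere with density $f/p$. This density is at most $e^K$, where $K=1+\log(1/p)$. Define the symmetric tensors

$$F_\ell=\frac{\mathbb E_\omega[f\,\omega^{\otimes\ell}]}{p},\qquad R_\ell=\frac{\mathbb E_\omega[f'\,\omega^{\otimes\ell}]}{p}.$$

Differentiation gives

$$R_1=\nabla\log p,\qquad\nabla F_\ell=R_{\ell+1}-F_\ell\otimes R_1 . \tag{7}$$

Moreover, $\|R_\ell\|^2\le\|f'\|_\infty^2\,\mathbb E|t|^\ell/p^2$, so $R_\ell\to0$ uniformly as $\ell\to\infty$. For a tensor $T$ of order $\ell$, write $T(\omega)=\langle T,\omega^{\otimes\ell}\rangle$.

**Lemma 1.** *Let $\nu$ have density at most $e^K$, with $1\le K\le d/64$. For unit vectors $v$ and tensors $T$ of order $\ell$,*

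$$\mathbb E_\nu|\langle\omega,v\rangle|^\ell\le\frac{CK}{d\ell^4}\quad(\ell\ge2),\qquad\mathbb E_\nu T(\omega)^2\le\frac{CK}{d\ell^4}\|T\|^2\quad(\ell\ge1).$$

*In particular, for even $\ell\ge2$, both $F_\ell(\omega)$ and $\|F_\ell\|^2$ lie in $[0,CK/(d\ell^4)]$.*

*Proof.* Jensen's inequality and (5) give $\mathbb E_\nu[dt^2/4]\le K+\log\sqrt2$. By Cauchy–Schwarz and (5),

$$\mathbb E_\nu[(1-t^2)^{-4};\,|t|>1/2]\le Ce^{K-d/32}\le C/d .$$

Hence $\mathbb E_\nu[t^2(1-t^2)^{-4}]\le CK/d$, and (6) gives the first bound. It also gives the second bound for $\ell=1$.

For $\ell\ge2$, the squared norm of the map $T\mapsto T(\cdot)\in L^2(\nu)$ equals the norm of the integral operator on $L^2(\nu)$ with kernel $\langle\omega,\omega'\rangle^\ell$. Schur's test and the first bound control this norm. Finally, $F_\ell(\omega)=\mathbb E_{\omega'\sim\nu}\langle\omega,\omega'\rangle^\ell$ and $\|F_\ell\|^2=\mathbb E_\nu F_\ell(\omega)$. ∎

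The next identity uses the fact that a sample says nothing about directions orthogonal to its covariate.

**Lemma 2.** *For admissible $\mu$ and $h=\nabla\log\mu-2R_1$,*

$$\int\mu\big(\|R_\ell\|^2-\|R_{\ell+2}\|^2\big)=\int\mu\big(\langle R_{\ell+2},F_{\ell+1}\otimes h\rangle-\langle R_\ell\otimes h,F_{\ell+1}\rangle\big).$$

*Proof.* Let $W=\mu/p^2$, so that $\nabla W=Wh$. Fix $\omega,\omega'$ and put $t=\langle\omega,\omega'\rangle$. Differentiating in $\theta$ along $\omega'-t\omega$ annihilates $f'(\omega)$ and sends $f(\omega')$ to $(1-t^2)f'(\omega')$. Integration by parts therefore gives

$$(1-t^2)\int Wf'(\omega)f'(\omega')=\int Wf'(\omega)f(\omega')\,\langle t\omega-\omega',h\rangle .$$

Multiply by $t^\ell$ and average over independent uniform $\omega,\omega'$. ∎

We also need an averaging lemma in the spirit of [GLPS88], with explicit dependence on the dimension.

**Lemma 3.** *Let $\Phi(\omega,\cdot)$ be uniformly Lipschitz and supported in a fixed compact set. Suppose that $\nabla_\theta\Phi-\Psi$ is parallel to $\omega$ almost everywhere. Then*

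$$\int\big\|\mathbb E_\omega[\omega\omega^\top\nabla_\theta\Phi]\big\|^2d\theta\le\frac C{d^2}\int\mathbb E_\omega\|\Psi\|^2d\theta .$$

*Proof.* Take Fourier transforms in $\theta$, and put $t=\langle\omega,\xi\rangle/\|\xi\|$. Projecting orthogonally to $\omega$ gives $\|\xi\|\sqrt{1-t^2}\,|\widehat\Phi|\le\|\widehat\Psi\|$. For a unit vector $v\in\mathbb C^d$, Cauchy–Schwarz and (5) then give

$$\Big|\mathbb E_\omega\big[\langle v,\omega\rangle\,t\,\|\xi\|\widehat\Phi\big]\Big|^2\le\mathbb E_\omega\frac{|\langle v,\omega\rangle|^2t^2}{1-t^2}\cdot\mathbb E_\omega\|\widehat\Psi\|^2\le\frac C{d^2}\,\mathbb E_\omega\|\widehat\Psi\|^2 .$$

Maximize over $v$ and apply Plancherel's identity. ∎

### 4.2 Proof of Theorem 3

Normalize $\mu$ to be a probability density. Write $g=\nabla\log\mu$, $J=J(\mu)$ and $A=\sqrt{kJ}/d$. Let $\mathbb E$ refer to the joint law of $\theta\sim\mu$, the direction $\omega$ and the message $M$. The quantities $K,\nu,F_\ell,R_\ell$ refer to $q=q_M$. Thus $\nu$ is the law of $\omega$ given $(\theta,M)$, and $K\le c_0d$.

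Given $\theta$, the direction $\omega$ is uniform and $\mathbb E[1/p_M\mid\theta]=2^k$. It follows that $\mathbb E[K^2\mid\theta]\le Ck^2$. Since $g$ depends only on $\theta$, Cauchy–Schwarz and (5) give

$$\mathbb E[K^2\|g\|^2]\le Ck^2J,\qquad\mathbb E\Big[\frac Kd\langle\omega,g\rangle^2\Big]\le CA^2 . \tag{8}$$

Let $r^2=\sup_{\ell\text{ odd}}\mathbb E\|R_\ell\|^2$, which is finite. The left side of (1) is $\mathbb E\|R_1\|^2$, so it suffices to prove $r\le CA$.

Apply Lemma 2 to $q_m$ and the weight $\mu p_m$, for which $h=g-R_1$. Sum over $m$, and over odd $\ell$ between two odd numbers $\ell_1\le\ell_2$. This yields

$$\mathbb E\|R_{\ell_1}\|^2-\mathbb E\|R_{\ell_2+2}\|^2=T_1-T_2+T_3, \tag{9}$$

where

$$T_1=\sum_\ell\mathbb E\langle R_{\ell+2},F_{\ell+1}\otimes g\rangle,\qquad T_2=\sum_\ell\mathbb E\langle R_\ell\otimes g,F_{\ell+1}\rangle,$$

and $T_3$ collects the terms coming from the part $-R_1$ of $h$.

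By Lemma 1, $\|F_{\ell+1}\|\le C\sqrt{c_0}/\ell^2$. Hence $|T_3|\le C\sqrt{c_0}\,r^2\le r^2/2$ if $c_0$ is small enough. Next, Lemma 1 and (8) give

$$|T_2|=\Big|\sum_\ell\mathbb E[R_\ell(\omega)\langle\omega,g\rangle]\Big|\le\sum_\ell\frac C{\ell^2}\,\mathbb E\Big[\|R_\ell\|\Big(\frac Kd\,\mathbb E_\nu\langle\omega,g\rangle^2\Big)^{1/2}\Big]\le CrA .$$

To bound $T_1$ we use cancellation between different messages. Let $\varphi=\sum_\ell F_{\ell+1}(\omega)$, and write $\varphi_m$ for its value when $M=m$. By (7) and Lemma 1, applied to each coordinate of the gradient,

$$0\le\varphi\le\frac{CK}d,\qquad\big(\mathbb E_\nu\|\nabla_\theta\varphi\|^2\big)^{1/2}\le C\sqrt{\frac Kd}\,\Big(\|R_1\|+\sum_\ell\frac{\|R_{\ell+2}\|}{\ell^2}\Big). \tag{10}$$

The last bracket has $L^2$ norm at most $Cr$. Now define

$$\Phi=\sqrt\mu\sum_mf_m\varphi_m,\qquad\Psi=\sqrt\mu\sum_mf_m\big(\varphi_mg/2+\nabla_\theta\varphi_m\big).$$

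Then $\nabla_\theta\Phi-\Psi=\omega\sqrt\mu\sum_mf_m'\varphi_m$. The definition of $R_{\ell+2}$ gives

$$T_1=\int\mu\Big\langle g,\mathbb E_\omega\Big[\omega\sum_mf_m'\varphi_m\Big]\Big\rangle=\int\sqrt\mu\,\big\langle g,\mathbb E_\omega[\omega\omega^\top\nabla_\theta\Phi]\big\rangle-\int\sqrt\mu\,\big\langle g,\mathbb E_\omega[\omega\omega^\top\Psi]\big\rangle .$$

Since $\sum_mf_m=1$, Jensen's inequality, (8) and (10) show that

$$\Big(\int\mathbb E_\omega\|\Psi\|^2\Big)^{1/2}\le\big(\mathbb E\|\varphi g/2+\nabla_\theta\varphi\|^2\big)^{1/2}\le C\big(k\sqrt J/d+r\big).$$

By Lemma 3, the integral involving $\Phi$ is at most $C(A^2+rA)$ in absolute value. The integral involving $\Psi$ equals

$$\mathbb E\big[\varphi\langle\omega,g\rangle^2/2+\langle\omega,g\rangle\langle\omega,\nabla_\theta\varphi\rangle\big].$$

This obeys the same bound by (8), (10) and the Cauchy–Schwarz step used for $T_2$.

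Let $\ell_2\to\infty$ in (9) and take the supremum over $\ell_1$. We obtain $r^2\le r^2/2+CrA+CA^2$, and hence $r\le CA$. ∎

### 4.3 Simultaneous and sequential protocols

**Proof of Theorem 2, parts 2 and 3.** If $k\le c_0d/3$ and $n\le e^{c_0d/3}$, Assumption 1 lets us apply Theorem 3 to every quantizer in the protocol.

In a simultaneous protocol the quantizers are fixed in advance. By (3) and (1) with $\mu=\mu_0$, we get $J_Y\le(1+C\bar n)J(\mu_0)$.

In a sequential protocol, apply (3) and (1) with $\mu=\mu_0Q_\cdot(v)$ for each sequence $v$ of earlier messages. Each node multiplies the total Fisher information by at most $1+Ck/d^2$, so $J_Y\le e^{C\bar n}J(\mu_0)$.

Both claims now follow from (4). ∎

## 5 Blackboard protocols

When a node writes again, the score $g$ of the posterior already depends on its sample, and (8) is no longer available. We first prove an inequality for a single function $q$. We then sum it over many nodes, whose covariates cannot all be aligned with $g$.

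### 5.1 An inequality for a single message

We use Gaussian hypercontractivity [Nel73]: if $h=\sum_jh_j$ is the Hermite decomposition of $h$, then $\sum_j\rho^j\|h_j\|_2^2\le\|h\|_{1+\rho}^2$ for $0\le\rho\le1$. It was applied to geometric inequalities for blackboard protocols in [DH24].

**Lemma 4.** *Let $\nu$ have density at most $e^K$, with $1\le K\le3\sqrt d$. For bounded $\varphi$ and $1\le\ell\le d/4$,*

$$\big\|\mathbb E_\nu[\varphi\,\omega^{\otimes\ell}]\big\|^2\le(C\ell/d)^{\ell/2}\,\mathbb E_\nu\varphi^2 .$$

*For odd $\ell$, the right side may be multiplied by $K/\sqrt d$.*

*Proof.* Let $h$ be $\varphi$ times the density of $\nu$, extended to $\mathbb R^d$ with homogeneity zero. Put $G(\rho)=\sum_j\rho^j\|h_j\|_2^2$.

For independent standard Gaussian vectors $a,a'$, tilting by $e^{\rho\langle a,a'\rangle}$ produces a rescaled $\rho$-correlated pair, with total mass $(1-\rho^2)^{-d/2}$. Since $h$ is unaffected by scaling, for $|\rho|<1$ we have

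$$\sum_{\ell\ge0}\frac{\rho^\ell(\mathbb E\|a\|^\ell)^2}{\ell!}\big\|\mathbb E_\nu[\varphi\,\omega^{\otimes\ell}]\big\|^2=\mathbb E\big[h(a)h(a')e^{\rho\langle a,a'\rangle}\big]=(1-\rho^2)^{-d/2}G(\rho).$$

The odd parts in $\rho$ of the two sides also agree.

For $\rho\ge0$, hypercontractivity and the density bound give $G(\rho)\le e^{2K\rho}\,\mathbb E_\nu\varphi^2$. If $\rho\le1/K$, the odd part of $G(\rho)$ is at most $K\rho\,G(1/K)$. For all $\rho\in[0,1)$ it is therefore at most $e^2K\rho\,e^{2K\rho}\,\mathbb E_\nu\varphi^2$.

Take $\rho=\sqrt{\ell/d}$ and keep only the term of order $\ell$. The claims follow from $(1-\rho^2)^{-d/2}\le e^\ell$, $K\rho\le3\sqrt\ell$, $(\mathbb E\|a\|^\ell)^2\ge(d/2)^\ell$ and $\ell!\le\ell^\ell$. ∎

Write $S=dF_2=d\,\mathbb E_\nu[\omega\omega^\top]$. By Lemma 1, $0\preceq S\preceq CK\,I_d$.

**Lemma 5.** *Suppose that $K(\theta)\le3\sqrt d$ for all $\theta$. For admissible $\mu$ and $g=\nabla\log\mu$,*

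$$\int\mu\big(\|R_1\|^2+d\|R_3\|^2\big)\le\frac C{d^2}\int\mu\big(K\,g^\top Sg+\|g\|^2\big).$$

*Proof.* Let $h=g-2R_1$ and $H^2=\int\mu(Kh^\top Sh+\|h\|^2)$. With $F\cdot h$ denoting contraction in one index, define

$$r_j^2=\int\mu\|R_{2j+1}\|^2,\qquad\alpha_j^2=\int\mu\|F_{2j+2}\cdot h\|^2,\qquad\beta_j^2=\int\mu\|F_{2j+2}\|^2\|h\|^2 .$$

Lemma 2 gives $r_j^2\le r_{j+1}^2+r_j\alpha_j+r_{j+1}\beta_j$, and so

$$r_j\le\alpha_j+\sqrt{r_{j+1}^2+r_{j+1}\beta_j}. \tag{11}$$

Put $j_0=\lfloor d^{2/3}\rfloor$ and $\gamma_j=C_1^{j+1}\sqrt{(j+1)!}\,d^{-j/2}$, where $C_1$ is a large absolute constant. Applying Lemma 4 at each $\theta$, with $\varphi=\langle\omega,h\rangle$ and with $\varphi=1$, gives

$$\alpha_j\le\gamma_jH/d,\qquad\beta_j\le\gamma_jH/\sqrt d\qquad(j\le j_0).$$

For $j<j_0$, let $\lambda_j=\gamma_j/(2\gamma_{j+1})=\sqrt d/(2C_1\sqrt{j+2})$, which is at least $2$. The square root in (11) is then at most $\lambda_jr_{j+1}+\beta_j/(2\lambda_j)$. Consequently,

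$$\frac{r_j}{\gamma_j}\le\big(1+C_1\sqrt{j+2}\big)\frac Hd+\frac12\cdot\frac{r_{j+1}}{\gamma_{j+1}} . \tag{12}$$

For $j\ge j_0$, use instead $r_j\le r_{j+1}+3\beta_j/2$, which follows from (11) and $\alpha_j\le\beta_j$. By (6), Cauchy–Schwarz and (5),

$$\|F_{2j+2}\|^2\le e^K\,\mathbb Et^{2j+2}\le Ce^{3\sqrt d}(j-j_0+1)^{-4}\big(4(j_0+1)/d\big)^{j_0+1}.$$

Since $r_j\to0$, summation gives $r_{j_0}/\gamma_{j_0}\le Ce^{3\sqrt d/2}H$. When (12) is iterated, this term acquires a factor at most $2^{1-j_0}$ and falls below $H/d$. We conclude that

$$r_0^2+dr_1^2\le CH^2/d^2.$$

Finally, $KS\preceq Cd\,I_d$ implies $H^2\le2\int\mu(Kg^\top Sg+\|g\|^2)+Cd\,r_0^2$. The last term is absorbed by the left side for large $d$. ∎

### 5.2 Proof of Theorem 2, part 4

Attach indices $(i,t)$ to the quantities built from $q=q_{i,Y_t}$. By Assumption 1, $K_{i,t}\le3\sqrt d$. Given $\theta$, each process

$$Z_{i,t}=(R_1,\sqrt d\,R_3)_{i,t}$$

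is a martingale, because $pR_\ell$ is linear in $q$.

Let $\eta$ be a small absolute constant, and let $\eta_1$ be small in terms of $\eta$. Set

$$D=\eta d^2,\qquad N=\Big\lfloor\frac{\eta_1d^2}{k\log^2(e+\bar n)}\Big\rfloor,\qquad\lambda=\log(e+n/N),\qquad\kappa=k+\lambda .$$

For large $d$ we have $N\ge1$, $\kappa\le3\sqrt d$ and $\lambda\le C\log(1/\eta_1)\log(e+\bar n)$. Since $\kappa\le2k\lambda$,

$$\kappa N\lambda\le C\eta_1\log^2(1/\eta_1)\,d^2 . \tag{13}$$

Split the transcript greedily into *epochs*, which are maximal stretches with at most $N$ distinct writers. Every epoch has at most $Nk\le d^2$ bits, and every epoch but the last has at least $N$. So there are at most $\lceil nk/N\rceil$ epochs, and only one if $n\le N$.

Let $\mathcal A_t$ be the set of nodes that have written in the current epoch up to time $t$, and define

$$B_t=\kappa\Big\|\sum_{i\in\mathcal A_t}S_{i,t}\Big\|_{\rm op}+\sum_{i\in\mathcal A_t}(K_{i,t}-\kappa)_+^2,\qquad V_t=\sum_{i\in\mathcal A_t}\|Z_{i,t}\|^2 .$$

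Treating the cases $K_{i,t}\le2\kappa$ and $K_{i,t}>2\kappa$ separately gives

$$\sum_{i\in\mathcal A_t}K_{i,t}S_{i,t}\preceq CB_t\,I_d . \tag{14}$$

By (7), $\|\nabla(v^\top Sv)\|\le d\|R_3\|+CK\|R_1\|\le C\sqrt d\,\|Z\|$ for every unit $v$. Also $\nabla K=-R_1$. Hence $B_t$ is Lipschitz in $\theta$, and almost everywhere

$$\|\nabla B_t\|^2\le C\kappa^2dN\,V_t . \tag{15}$$

Large values of $B_t$ are rare, but rare events can carry most of the Fisher information. We remove them using a referee who knows $\theta$ and exists only in the analysis. Let $m=\lceil\log d\rceil$ and

$$z_t=\min\{1,(B_t/D-1)_+\},\qquad\vartheta_t=\tfrac\pi2z_t^m .$$

After bit $t$, the referee stops the run with probability $\sin^2\vartheta_t$. The joint density of $\theta$ and any record of bits and referee decisions is admissible. The effect of one decision is given by the IMS localization identity [CFKS87],

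$$J(\mu\cos^2\vartheta)+J(\mu\sin^2\vartheta)=J(\mu)+4\int\mu\|\nabla\vartheta\|^2, \tag{16}$$

which follows by expanding the squares.

**Step 1: the referee rarely stops the run.** Consider the protocol without the referee, and let

$$\Lambda=\max_{|\mathcal A|\le N}\Big\|\sum_{i\in\mathcal A}d\,\omega_i\omega_i^\top\Big\|_{\rm op}.$$

There are at most $e^{2N\lambda}$ such sets, and the sphere has a $1/4$-net of size $9^d$. The exponential moment in (5) therefore gives $\mathbb E\Lambda\le C(d+N\lambda)$.

We have $S_{i,t}=\mathbb E[d\,\omega_i\omega_i^\top\mid\theta,Y_t]$, so the operator norm in $B_t$ is at most $\mathbb E[\Lambda\mid\theta,Y_t]$. By Doob's inequality, this stays below $100\,\mathbb E\Lambda$ for all $t$ with probability at least $0.99$.

Next, $K_{i,t}\le K_{i,nk}$, and (2) gives $\mathbb P(K_{i,nk}>s)\le2^ke^{1-s}$. Hence $\mathbb E\sum_i(K_{i,nk}-\kappa)_+^2\le6N$, and the sum is at most $600N$ with probability at least $0.99$.

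On both events, $B_t\le C\kappa(d+N\lambda)\le D$ for all $t$, by (13) and the choice of $\eta_1$. So the referee stops the run with probability at most $0.02$.

**Step 2: an epoch at most doubles the Fisher information.** Fix an epoch and count time from its start. Restrict all expectations to runs that were not stopped earlier. Let $\tau$ be the time at which the epoch ends or the referee stops it. Let $J^-$ and $J^+$ be the sums of $J$ over the joint densities of the records at the start and at time $\tau$, respectively. Both are finite.

By the martingale property, $V_t$ is a submartingale. Its expected increment is at least the expected squared increment of the writer's $R_1$; if the writer is new to the epoch, it is only larger. By (3), the bits therefore contribute at most $\mathbb EV_\tau$ to $J^+-J^-$.

For the referee's contribution, note that

$$z_t^{2m-2}\le e^2(z_t^{2m}+e^{-2m})\le e^2(\sin^2\vartheta_t+d^{-2}).$$

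Using (15) and (16), this contribution is at most

$$\frac{Cm^2\kappa^2dN}{D^2}\,\mathbb E\sum_{t\le\tau}(\sin^2\vartheta_t+d^{-2})V_t\overset{\rm(a)}\le\frac{2Cm^2\kappa^2dN}{D^2}\,\mathbb EV_\tau\overset{\rm(b)}\le\mathbb EV_\tau .$$

In (a), the terms with $\sin^2\vartheta_t$ sum to $\mathbb E[V_\tau;\text{stopped}]$. The others are handled by $\mathbb E[V_t;\tau\ge t]\le\mathbb EV_\tau$ and $\tau\le d^2$. Step (b) holds for large $d$, because $\kappa N\le D$ and $\kappa\le3\sqrt d$. Thus $J^+\le J^-+2\,\mathbb EV_\tau$.

The run can continue only while $B_t<2D$, and one bit changes $B_t$ by at most $Cd$. Hence $B_\tau\le3D$ almost surely. Apply Lemma 5 to the joint density of each record at time $\tau$, and to each node $i\in\mathcal A_\tau$. For a given record the score $g$ is the same for all these nodes, so (14) yields

$$\mathbb EV_\tau\le\frac{C(D+N)}{d^2}\,J^+\le C\eta\,J^+ .$$

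For small $\eta$ we conclude that $J^+\le2J^-$.

**Step 3: conclusion.** Discard the stopped records after each epoch, and pad with empty epochs where necessary. The surviving complete transcripts have total Fisher information at most $2^{\lceil nk/N\rceil}J(\mu_0)$, and $nk/N\le Ck\bar n\log^2(e+\bar n)$. If $\bar n\le c$, then $n\le N$ and the total is at most $2J(\mu_0)$. Applying (4) and adding the stopping probability completes the proof. ∎

## 6 Achievability

All three protocols use one refinement step. Let $1\le s\le d$, and suppose that a fixed point $z$ satisfies $\|\theta-z\|\le\delta$. Split the coordinates into $\lceil d/s\rceil$ blocks of size at most $s$, and assign $m$ nodes to each block. With a private $\zeta_i\sim\mathcal N(0,1)$, node $i$ computes

$$e_i=\operatorname{sign}(b_i-\langle a_i,z\rangle+\delta\zeta_i).$$

**Lemma 6.** *From the bits $e_i\operatorname{sign}(a_{ij})$, where $j$ ranges over the block of node $i$, one can compute an estimate $\widehat\theta$ such that, with probability at least $1-e^{-5d}$,*

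$$\|\widehat\theta-\theta\|\le C\sqrt{(\sigma^2+\delta^2)d/m}.$$

*Proof.* Put $\bar\sigma^2=\sigma^2+\delta^2$ and $v=(\theta-z)/\sqrt{\|\theta-z\|^2+\bar\sigma^2}$. Then $\|v\|\le1/\sqrt2$. By Sheppard's formula for the signs of correlated Gaussians, the bits for coordinate $j$ have mean $(2/\pi)\arcsin v_j$. Let $\widehat u_j$ be their average.

For any vector $x$, the contribution of node $i$ to $m\langle x,\widehat u\rangle$ has the same absolute value as the Rademacher sum $\sum_jx_j\operatorname{sign}(a_{ij})$ over its block. So $\langle x,\widehat u-\mathbb E\widehat u\rangle$ is sub-Gaussian with variance proxy $C\|x\|^2/m$. A net argument gives $\|\widehat u-\mathbb E\widehat u\|\le C\sqrt{d/m}$ with the stated probability.

Let $\widehat v$ be the projection of $(\sin(\pi\widehat u_j/2))_j$ onto the ball of radius $1/\sqrt2$. Output $z+\bar\sigma\widehat v/\sqrt{1-\|\widehat v\|^2}$. This map sends $v$ to $\theta$ and is $2^{3/2}\bar\sigma$-Lipschitz on the ball. ∎

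**Simultaneous protocol.** Apply Lemma 6 once, with $s=k$, $z=0$, $\delta=1$ and $m\asymp(1+\sigma^2)d/\varepsilon^2$.

**Sequential protocol.** Start from $z_0=0$, and put $\delta_t=2^{-t}$. As long as $\delta_t\ge\max\{\sigma,\varepsilon\}$, apply Lemma 6 to fresh nodes, with $s=k$, center $z_t$ and $m=Cd$. For large $C$ the estimate $z_{t+1}$ has error at most $\delta_t/4$. There are $O(L)$ stages, each using $O(d^2/k)$ nodes.

If $\sigma>\varepsilon$, finish with one step on fresh nodes with $m\asymp\sigma^2d/\varepsilon^2$. The total failure probability is $O(L)e^{-5d}$.

**Blackboard protocol.** For $k=1$, use the sequential protocol. Otherwise let $s=\lfloor k/2\rfloor$. In a batch of $O(d^2/k)$ nodes, each node first writes the signs $\operatorname{sign}(a_{ij})$ for its block. The same batch then serves $s$ consecutive stages, since each stage requires only one new bit $e_i$ per node.

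To justify reusing the samples, fix a maximal $(\delta_t/2)$-separated set $\mathcal Z_t\subset\mathbb R^d$ for every $t\ge1$. Let $z_{t+1}$ be the point of $\mathcal Z_{t+1}$ nearest to the estimate from stage $t$. Its error is at most $\delta_t/4+\delta_{t+1}/2=\delta_{t+1}$.

At most $5^d$ points of $\mathcal Z_t$ lie within $\delta_t$ of $\theta$. By a union bound, Lemma 6 holds for all these centers at all stages, except with probability $O(L)5^de^{-5d}$. Thus $O(1+L/k)$ batches suffice, followed by the same final step as before. This completes the proof of Theorem 1, once Assumption 1 is removed. ∎

## 7 Removing Assumption 1, and remaining gaps

Given any protocol, let each node independently, with probability $1/(100n)$, ignore its sample and write fair coins throughout. The class of the protocol does not change, every $q_{i,v}$ becomes at least $2^{-k}/(100n)$, and the success probability changes by at most $0.01$. This proves Theorem 2 for $\sigma>0$.

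For $\sigma=0$, keep the protocol and estimator fixed and let a positive noise level tend to zero. Given $a\ne0$, the variable $\langle a,\theta\rangle$ has a bounded, compactly supported density under $\mu_0$. By continuity of translations in $L^1_{\rm loc}$, each $p_{i,y}$ converges in $L^1(\mu_0)$ to its noiseless version. The Bayes success probability therefore converges. The bounds in parts 2–4 do not depend on $\sigma$, so they pass to the limit.

Two gaps remain within the range of Theorem 1, both in the blackboard lower bound. The factor $\log^2(e+L/k)$ comes from allowing the protocol to select its writers adaptively; it is a constant when $L\lesssim k$. The condition $k\le\sqrt d$ comes from Lemma 5, which does not exploit the cancellation between messages used in Theorem 3. Neither gap affects the separation of the three classes, which uses only the blackboard upper bound.
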